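# A Short Proof of the Capacity Theorem for Memoryless Channels with Asynchronously Sampled Cyclostationary Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interference from a digital transmitter has periodic statistics, and the clock of the affected receiver is seldom locked to that period. Shlezinger, Abakasanga, Dabora and Eldar studied the resulting power-constrained channel, in which the noise samples are independent and Gaussian and the continuous-time variance is periodic, continuous and strictly positive. Their main theorem states that when the sampling interval and the period are incommensurable, capacity is the limit inferior of a sequence of capacities with synchronous sampling, and Gaussian inputs are optimal. We give a short, self-contained proof under the same assumptions. One geometric sum controls both the asynchronous channel and its synchronous approximations, and one likelihood ratio yields both achievability and the converse. The proof also shows that the synchronous capacities converge, that their limit is a water-filling integral over one period, and that the strong converse holds.

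## I. Introduction

When a link is limited by interference from another digital transmitter, the dominant noise inherits the symbol and frame structure of that transmitter. It is then naturally modeled as a wide-sense cyclostationary (WSCS) process in continuous time (CT) [2]. The discrete-time (DT) channel depends on the ratio between the period of this process and the sampling interval. A rational ratio, or *synchronous sampling*, gives a periodic DT variance, and capacity is obtained by water-filling over one DT period [3]. An irrational ratio, or *asynchronous sampling*, gives a variance which is in general only almost periodic.

Asynchronous sampling with memoryless Gaussian noise was studied by Shlezinger, Abakasanga, Dabora and Eldar [1]. Their main result [1, Thm. 2] identifies capacity with the limit inferior of the capacities of a specific sequence of synchronously sampled channels. The derivation starts from the general capacity formula of [4]. Most of its effort goes into exchanging the limit in the blocklength with the limit along the approximating channels. Later works on source coding [5], [7] and on noise with memory [6] also use information spectrum methods.

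Non-stationary memoryless channels have a longer history. Jacobs [8] treated almost periodic channels, and Ahlswede [9] proved coding theorems and strong converses for non-stationary semicontinuous channels. The result closest to our argument is the water-filling formula for non-stationary Gaussian channels in the notes of Polyanskiy and Wu [10, Ch. 17]. It is obtained by maximizing mutual information and applying a general coding theorem for information stable channels with an input cost. It does not address sampling or the synchronous approximations.

In this paper we prove [1, Thm. 2] from first principles and under its original assumptions. The key point is that the asynchronous channel need not be compared with its approximations sample by sample. Capacity depends only on how often each noise level occurs, and in both cases the sampling instants spread evenly over the CT period. Each side of the identity can therefore be evaluated separately, and *no exchange of limits is needed*. The only outside tools are the Weierstrass approximation theorem and Chebyshev's inequality, which also gives the weak law of large numbers.

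The individual techniques are classical. The averaging argument is Weyl's [11], random coding with a threshold decoder is Shannon's [12], and the converse follows the method of Wolfowitz [13], in the change-of-measure form also used in [14]. The observation that Gaussian log-densities concentrate without any stationarity is due to Cover and Pombra [15]. Our contribution is to reduce the theorem to these elementary steps.

Section II describes the channel. Section III states the results and compares the proof with the earlier ones. Section IV works out an example in closed form, and Section V concludes. Complete proofs appear in the appendices.

We write random variables (RVs) in upper case and length-$l$ vectors in boldface, with $\|\cdot\|$ the Euclidean norm. We set $a^+=\max\{a,0\}$, $\ln^+a=(\ln a)^+$ and $j=\sqrt{-1}$. Rates are in nats unless stated otherwise; division by $\ln 2$ gives the units of [1].

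## II. Problem Formulation

We describe the model of [1] in Subsection II-A and collect the required definitions in Subsection II-B.

### A. Channels with Sampled WSCS Noise

Let $W_{\rm c}(t)$ be a real zero-mean WSCS Gaussian process whose variance $\sigma^2_{W_{\rm c}}(t)$ is continuous, strictly positive and periodic with period $T_{\rm pw}$. It is sampled with interval $T_{\rm s}=T_{\rm pw}/(p+\epsilon)$, where $p$ is a positive integer and $\epsilon\in[0,1)$. Its correlation vanishes at lags of $T_{\rm s}$ or more, so the samples are independent. Define

$$
s(x)=\sigma^2_{W_{\rm c}}(xT_{\rm pw}),\qquad \theta=\frac1{p+\epsilon}.
$$

The function $s$ is continuous, positive and $1$-periodic, and $\theta$ is irrational exactly when $\epsilon$ is. The DT channel is

$$
Y_i=X_i+W_i,\qquad i=1,\dots,l, \tag{1}
$$

where the $W_i$ are independent zero-mean Gaussian RVs, independent of the input, with variances $s_i=s(i\theta)$. Every codeword must satisfy

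$$
\|\mathbf x\|^2\le lP. \tag{2}
$$

We take $P>0$, since all capacities vanish when $P=0$. A sampling time offset amounts to a translation of $s$.

### B. Definitions

**Definition 1 (Codes and capacity).** A code of blocklength $l$ and rate $\frac1l\ln M$ consists of $M$ codewords satisfying (2) and a decoder. Its error probability $P_e$ is averaged over equiprobable messages. A rate $R$ is *achievable* if, for every $\eta>0$ and all sufficiently large $l$, some code has rate at least $R-\eta$ and $P_e<\eta$. The supremum of the achievable rates is the *capacity*.

**Definition 2 (Variance profile).** Let $S$ be an RV with values in a compact subinterval of $(0,\infty)$. A sequence of positive numbers $\{s_i\}$ has *profile* $S$ if

$$
\frac1l\sum_{i=1}^l h(s_i)\longrightarrow \mathbb E\{h(S)\}
$$

for every continuous $h:(0,\infty)\to\mathbb R$.

For such an $S$ and a level $d>0$, define the power and the rate

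$$
\Pi_S(d)=\mathbb E\{(d-S)^+\},\qquad \Gamma_S(d)=\tfrac12\,\mathbb E\{\ln^+(d/S)\}. \tag{3}
$$

The function $\Pi_S$ is continuous, zero for small $d$, unbounded, and strictly increasing wherever it is positive. Hence $\Pi_S(\Delta)=P$ has a unique solution $\Delta$, the *water level* of $S$. Since $|a^+-b^+|\le|a-b|$, we also have

$$
|\Gamma_S(d)-\Gamma_S(d')|\le\tfrac12\,|\ln(d/d')|. \tag{4}
$$

## III. Capacity of Channels with Sampled WSCS Gaussian Noise

Subsection III-A gives the averaging result which identifies the relevant profiles. Subsection III-B turns a profile into a capacity, which covers synchronous sampling in particular. The main theorem follows in Subsection III-C and is discussed in Subsection III-D.

### A. Limits of Sampled Averages

We use Weyl's equidistribution theorem [11] in a form which allows the step to vary.

**Theorem 1.** *Let $\theta$ be irrational, let $\theta_n\to\theta$ be real numbers, and let $l_n\to\infty$ be positive integers. Then every continuous $1$-periodic function $g$ satisfies*

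$$
\frac1{l_n}\sum_{i=1}^{l_n}g(i\theta_n)\longrightarrow\int_0^1g(x)\,dx. \tag{5}
$$

*Proof:* See Appendix A. ∎

No relation is required between $l_n$ and the speed at which $\theta_n$ converges. This is why one statement covers both the asynchronous channel and its approximations.

### B. Capacity for a Given Profile and for Synchronous Sampling

The capacity formula in the next proposition is known [10, Ch. 17]. We prove it directly, so that the main theorem rests on no external coding theorem.

**Proposition 1.** *Consider the channel (1) under the constraint (2), with any sequence of positive variances $\{s_i\}$ which has a profile $S$. Let $\Delta$ be the water level of $S$. Then capacity equals $\Gamma_S(\Delta)$. More precisely:*

1. *For independent zero-mean Gaussian inputs with variances $(\Delta-s_i)^+$, the average expected power tends to $P$, and the information density rate $\frac1l\ln\frac{p_{\mathbf Y|\mathbf X}(\mathbf Y|\mathbf X)}{p_{\mathbf Y}(\mathbf Y)}$ tends to $\Gamma_S(\Delta)$ in probability.*
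2. *Every positive rate below $\Gamma_S(\Delta)$ is achieved by codebooks drawn with independent Gaussian entries, in which any word violating (2) is replaced by zero.*
3. *For every $R>\Gamma_S(\Delta)$, codes of rate at least $R$ have $P_e\to1$ as $l\to\infty$.*

*Proof:* See Appendix B. ∎

A periodic sequence has as its profile the value at a uniformly chosen position in one period. Proposition 1 therefore contains the capacity formula for synchronous sampling [3], [1, Prop. 1].

### C. Capacity for Asynchronous Sampling

Following [1], let $\epsilon_n=\lfloor n\epsilon\rfloor/n$, and set

$$
p_n=pn+\lfloor n\epsilon\rfloor,\qquad \theta_n=\frac1{p+\epsilon_n}=\frac n{p_n}.
$$

The $n$-th synchronous channel is (1) with variances $s(i\theta_n)$, which have period $p_n$. By Proposition 1, its capacity is

$$
C_n=\frac1{2p_n}\sum_{i=1}^{p_n}\ln^+\frac{\Delta_n}{s(i\theta_n)},
\qquad\text{where}\qquad
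\frac1{p_n}\sum_{i=1}^{p_n}\big(\Delta_n-s(i\theta_n)\big)^+=P. \tag{6}
$$

This is the sequence appearing in [1, Thm. 2].

**Theorem 2.** *Let $\epsilon\in[0,1)$ be irrational, and let $C_\epsilon$ be the capacity of the channel of Subsection II-A. Then $\{C_n\}$ converges, and*

$$
C_\epsilon=\lim_{n\to\infty}C_n=\frac12\int_0^1\ln^+\frac{\Delta}{s(x)}\,dx,
\qquad\text{where}\qquad
\int_0^1\big(\Delta-s(x)\big)^+dx=P. \tag{7}
$$

*In particular, $C_\epsilon=\liminf_{n\to\infty}C_n$. Gaussian inputs are optimal in the sense of items 1 and 2 of Proposition 1, and the strong converse of item 3 holds.*

*Proof:* The details are in Appendix C. In outline, Theorem 1 with a constant step shows that the asynchronous variances have profile $s(U)$, with $U$ uniform on $[0,1]$. Proposition 1 then gives $C_\epsilon$. Theorem 1 with step $\theta_n$ and length $p_n$ shows that the sums in (6) tend to the integrals in (7). ∎

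### D. Discussion

The derivation in [1] uses the general capacity formula, a theorem on iterated limits in probability, and an extraction of convergent subsequences of optimal inputs. It also requires convergence of densities, distribution functions and characteristic functions uniformly in the blocklength. None of these steps has a counterpart here.

Our proof is also lighter than the one obtained by combining Weyl's theorem with the argument in [10]. It needs no maximization of mutual information, maximum-entropy bound, Fano inequality or general coding theorem. The optimality of water-filling reduces to the termwise inequality in (B.3).

The uniformity sought in [1] is in fact unavailable in general. Assumption AS2 of [1, Thm. 1] is applied there to the information density rates of the synchronous and asynchronous channels with water-filling inputs. It asks that their distribution functions be close for large $n$, uniformly in the blocklength. By item 1 of Proposition 1, these rates tend in probability to $C_n$ and $C_\epsilon$, respectively. Whenever $C_n\ne C_\epsilon$, the supremum distance between the two distribution functions therefore tends to one as the blocklength grows. Section IV gives an example with $C_n\neq C_\epsilon$ for every $n$. Theorem 2 shows that the conclusion of [1] holds regardless.

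Finally, the integrals in (7) do not involve $p$ or $\epsilon$ and are unchanged by a translation of $s$. Hence all asynchronous sampling intervals for which the noise samples are independent give the same capacity per sample, at every offset. This proves the invariance observed numerically in [1, Sec. IV].

## IV. Numerical Example

We illustrate Theorem 2 with a variance for which the capacities are explicit. Fix $0<r<1$, an offset $\phi$, a power $P\ge2r$ and $p\ge2$, and let

$$
s(x)=\big|1-re^{j2\pi(x-\phi)}\big|^2=1+r^2-2r\cos 2\pi(x-\phi).
$$

The water level in (7) is $\Delta=P+1+r^2\ge\max s$. The power series of $\ln(1-w)$ gives $\int_0^1\ln s(x)\,dx=0$, so $C_\epsilon=\frac12\ln\Delta$ for every irrational $\epsilon$.

Suppose instead that $T_{\rm pw}/T_{\rm s}$ is rational, with numerator $k\ge2$ in lowest terms. The sampled phases are then $m/k$, $0\le m<k$, and the water level is again $\Delta$. The identity $\prod_{m=0}^{k-1}(1-we^{j2\pi m/k})=1-w^k$ gives the capacity

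$$
\frac12\ln\Delta-\frac1k\ln\big|1-r^ke^{-j2\pi k\phi}\big|. \tag{8}
$$

For $r=1/2$ and $P=11/4$, the values in bits per channel use are as follows.

| $T_{\rm pw}/T_{\rm s}$ | $2$ | $3$ | $5/2$ | irrational |
|---|---|---|---|---|
| $\phi=0$ | 1.2075 | 1.0642 | 1.0092 | 1 |
| $\phi=1/4$ | 0.8390 | 0.9963 | 0.9999 | 1 |

Synchronous sampling can thus raise or lower capacity, depending on the offset, and the effect fades as $k$ grows. For $\phi=0$, (8) gives $C_n>C_\epsilon$ for every $n$, as claimed in Subsection III-D.

## V. Conclusions

We gave an elementary proof of the capacity theorem of [1] for memoryless Gaussian noise with a continuous, positive and periodic CT variance. The asynchronous capacity and the limit of the synchronous capacities coincide because both equal the same water-filling integral. The argument also yields the strong converse. It uses the independence of the noise samples and does not cover the channels with memory of [6].

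## Appendix A: Proof of Theorem 1

The claim is trivial for constant $g$. Let $g(x)=e^{j2\pi mx}$ with a nonzero integer $m$. Since $\theta$ is irrational, $e^{j2\pi m\theta_n}\to e^{j2\pi m\theta}\ne1$. For large $n$, summing the geometric series gives

$$
\left|\frac1{l_n}\sum_{i=1}^{l_n}e^{j2\pi mi\theta_n}\right|
\le\frac{2}{l_n\,|1-e^{j2\pi m\theta_n}|}\longrightarrow0=\int_0^1g(x)\,dx .
$$

By linearity, (5) holds for trigonometric polynomials. By the Weierstrass theorem, for every $\eta>0$ a continuous $1$-periodic $g$ is uniformly within $\eta$ of such a polynomial. Replacing $g$ by that polynomial changes each side of (5) by at most $\eta$, and letting $\eta\to0$ proves the theorem. ∎

## Appendix B: Proof of Proposition 1

We compute one likelihood ratio and use it in both directions. Sums over $i$ run from $1$ to $l$, limits are taken as $l\to\infty$, and we write $\Pi,\Gamma$ for $\Pi_S,\Gamma_S$.

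### A. The Likelihood Ratio

For a level $d>0$, set

$$
a_i=(d-s_i)^+,\qquad v_i=s_i+a_i=\max\{d,s_i\}.
$$

Let $f$ be the density of $\mathbf W$, and let $q$ be the density of a vector of independent zero-mean Gaussian RVs with variances $v_i$. Define

$$
z(\mathbf x,\mathbf y)=\frac1l\ln\frac{f(\mathbf y-\mathbf x)}{q(\mathbf y)}.
$$

For any input $\mathbf x$, deterministic or random, put $\mathbf Y=\mathbf x+\mathbf W$ and $T=\frac1l\sum_iY_i^2/v_i$. Then

$$
z(\mathbf x,\mathbf Y)=\frac1{2l}\sum_i\ln^+\frac{d}{s_i}+\frac T2-\frac1{2l}\sum_i\frac{W_i^2}{s_i}.
$$

The first term tends to $\Gamma(d)$ by Definition 2. The RVs $W_i/\sqrt{s_i}$ are i.i.d. standard Gaussian, so $\frac1l\sum_iW_i^2/s_i\to1$ in probability. Therefore

$$
z(\mathbf x,\mathbf Y)=\Gamma(d)+\tfrac12(T-1)+\xi_l, \tag{B.1}
$$

where $\xi_l$ does not depend on the input and tends to zero in probability.

### B. Achievability with Gaussian Inputs

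Let $\mathbf X$ have independent zero-mean Gaussian entries with variances $a_i$, where a zero variance means $X_i=0$. Then $\mathbf Y=\mathbf X+\mathbf W$ has density $q$, so $z(\mathbf X,\mathbf Y)$ is the information density rate. The RVs $Y_i/\sqrt{v_i}$ are i.i.d. standard Gaussian, so $T\to1$ in probability. By (B.1),

$$
z(\mathbf X,\mathbf Y)\longrightarrow\Gamma(d)\quad\text{in probability}. \tag{B.2}
$$

Moreover, $\|\mathbf X\|^2/l$ has mean $\frac1l\sum_ia_i\to\Pi(d)$ and variance $\frac2{l^2}\sum_ia_i^2\le2d^2/l$. Taking $d=\Delta$ proves item 1.

Now let $0<R<\Gamma(\Delta)$. By (4), we can choose $d<\Delta$ and $\gamma$ with $R<\gamma<\Gamma(d)$. Draw $M=\lceil e^{lR}\rceil$ independent copies $\mathbf X_{(1)},\dots,\mathbf X_{(M)}$ of $\mathbf X$. For message $u$, the encoder sends $\mathbf X_{(u)}$ if it satisfies (2), and the zero vector otherwise. On receiving $\mathbf y$, the decoder outputs the first $u'$ with $z(\mathbf X_{(u')},\mathbf y)>\gamma$, or $1$ if there is none.

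For $u'\ne u$, the vector $\mathbf X_{(u)}+\mathbf W$ has density $q$ and is independent of $\mathbf X_{(u')}$. For every $\mathbf x$,

$$
\int_{\{\mathbf y:\,z(\mathbf x,\mathbf y)>\gamma\}}q(\mathbf y)\,d\mathbf y\le e^{-l\gamma}\int f(\mathbf y-\mathbf x)\,d\mathbf y=e^{-l\gamma}.
$$

An error requires that $\mathbf X_{(u)}$ violate (2), or that at $\mathbf y=\mathbf X_{(u)}+\mathbf W$ the correct word fail the threshold test or another word pass it. The error probability, averaged over the codebook, is thus at most

$$
\Pr\big(\|\mathbf X\|^2>lP\big)+\Pr\big(z(\mathbf X,\mathbf Y)\le\gamma\big)+(M-1)e^{-l\gamma}.
$$

The first term tends to zero by Chebyshev's inequality, because $\Pi(d)<P$. The second tends to zero by (B.2), and the third is at most $e^{l(R-\gamma)}\to0$. For each $l$, some codebook performs at least as well as the average. This proves item 2.

### C. Strong Converse

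Take $d=\Delta$, and fix any $\mathbf x$ satisfying (2). We have $v_i\ge\Delta$, with equality whenever $a_i>0$. Hence $x_i^2/v_i\le x_i^2/\Delta$ and $a_i/v_i=a_i/\Delta$. Since $\mathbb E\{Y_i^2\}=x_i^2+s_i$, it follows that

$$
\mathbb E\{T\}-1=\frac1l\sum_i\frac{x_i^2-a_i}{v_i}\le\frac1\Delta\Big(P-\frac1l\sum_ia_i\Big)\longrightarrow0. \tag{B.3}
$$

Using $v_i\ge s_i$ as well,

$$
\operatorname{Var}(T)=\frac1{l^2}\sum_i\frac{2s_i^2+4s_ix_i^2}{v_i^2}\le\frac{2+4P/\Delta}{l}.
$$

Neither upper bound depends on $\mathbf x$. By Chebyshev's inequality, $\Pr(T>1+\eta)\to0$ uniformly in $\mathbf x$ for every $\eta>0$. Given $R>\Gamma(\Delta)$, choose $\gamma$ with $\Gamma(\Delta)<\gamma<R$. Then (B.1) yields

$$
\delta_l:=\sup_{\|\mathbf x\|^2\le lP}\Pr\big(z(\mathbf x,\mathbf x+\mathbf W)>\gamma\big)\longrightarrow0 .
$$

Consider a code with $M\ge e^{lR}$ codewords $\mathbf x_{(u)}$ and disjoint decoding regions $\mathcal D_u$. Wherever $z(\mathbf x_{(u)},\mathbf y)\le\gamma$, we have $f(\mathbf y-\mathbf x_{(u)})\le e^{l\gamma}q(\mathbf y)$. The remaining outputs have probability at most $\delta_l$ when $u$ is sent. Thus

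$$
1-P_e=\frac1M\sum_{u=1}^M\int_{\mathcal D_u}f(\mathbf y-\mathbf x_{(u)})\,d\mathbf y
\le\delta_l+\frac{e^{l\gamma}}M\sum_{u=1}^M\int_{\mathcal D_u}q(\mathbf y)\,d\mathbf y
\le\delta_l+e^{l(\gamma-R)}\longrightarrow0 .
$$

This proves item 3. Items 2 and 3 together show that capacity equals $\Gamma(\Delta)$. ∎

## Appendix C: Proof of Theorem 2

Let $S=s(U)$, with $U$ uniform on $[0,1]$. Its water level is the number $\Delta$ in (7), and $\Gamma_S(\Delta)$ is the integral expression for capacity there.

Apply Theorem 1 with the constant step $\theta$, lengths $l_n=n$, and $g=h\circ s$ for an arbitrary continuous $h$. This shows that $\{s(i\theta)\}$ has profile $S$. Proposition 1 now gives $C_\epsilon=\Gamma_S(\Delta)$, the optimality of Gaussian inputs, and the strong converse.

It remains to show that $C_n\to\Gamma_S(\Delta)$. Let $S_n=s(I_n\theta_n)$, with $I_n$ uniform on $\{1,\dots,p_n\}$. Then (6) reads $C_n=\Gamma_{S_n}(\Delta_n)$ and $\Pi_{S_n}(\Delta_n)=P$. Since $\theta_n\to\theta$ and $p_n\ge n$, Theorem 1 with $l_n=p_n$ gives

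$$
\Pi_{S_n}(d)\to\Pi_S(d),\qquad\Gamma_{S_n}(d)\to\Gamma_S(d)\qquad\text{for every }d>0. \tag{C.1}
$$

For $0<\eta<\Delta$ we have $\Pi_S(\Delta-\eta)<P<\Pi_S(\Delta+\eta)$. By (C.1), the nondecreasing function $\Pi_{S_n}$ satisfies the same two inequalities for all large $n$, which forces $|\Delta_n-\Delta|<\eta$. Hence $\Delta_n\to\Delta$. By (4) and (C.1),

$$
|C_n-\Gamma_S(\Delta)|\le\tfrac12\,|\ln(\Delta_n/\Delta)|+|\Gamma_{S_n}(\Delta)-\Gamma_S(\Delta)|\longrightarrow0 .
$$

This completes the proof. ∎

## References

[1] N. Shlezinger, E. Abakasanga, R. Dabora, and Y. C. Eldar, "The capacity of memoryless channels with sampled cyclostationary Gaussian noise," *IEEE Trans. Commun.*, vol. 68, no. 1, 2020. Numbering and comments refer to the version arXiv:1902.09005.

[2] W. A. Gardner, A. Napolitano, and L. Paura, "Cyclostationarity: Half a century of research," *Signal Processing*, vol. 86, no. 4, pp. 639–697, 2006.

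[3] N. Shlezinger and R. Dabora, "The capacity of discrete-time Gaussian MIMO channels with periodic characteristics," in *Proc. IEEE Int. Symp. Inf. Theory*, 2016.

[4] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, no. 4, 1994.

[5] E. Abakasanga, N. Shlezinger, and R. Dabora, "The rate distortion function of asynchronously sampled memoryless cyclostationary Gaussian processes," arXiv:2003.00262, 2020.

[6] R. Dabora and E. Abakasanga, "On the capacity of communication channels with memory and sampled additive cyclostationary Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 69, no. 10, 2023.

[7] Z. Tan, R. Dabora, and H. V. Poor, "The rate-distortion function for sampled cyclostationary Gaussian processes with memory and with bounded processing delay: Extended version with proofs," arXiv:2507.00656, 2025.

[8] K. Jacobs, "Die Übertragung diskreter Informationen durch periodische und fastperiodische Kanäle," *Math. Ann.*, vol. 137, pp. 125–135, 1959.

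[9] R. Ahlswede, "Beiträge zur Shannonschen Informationstheorie im Falle nichtstationärer Kanäle," *Z. Wahrscheinlichkeitstheorie verw. Geb.*, vol. 10, pp. 1–42, 1968.

[10] Y. Polyanskiy and Y. Wu, *Lecture Notes on Information Theory*, MIT course 6.441, MIT OpenCourseWare, 2016.

[11] H. Weyl, "Über die Gleichverteilung von Zahlen mod. Eins," *Math. Ann.*, vol. 77, pp. 313–352, 1916.

[12] C. E. Shannon, "Certain results in coding theory for noisy channels," *Information and Control*, vol. 1, no. 1, pp. 6–25, 1957.

[13] J. Wolfowitz, "The coding of messages subject to chance errors," *Illinois J. Math.*, vol. 1, pp. 591–606, 1957.

[14] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.

[15] T. M. Cover and S. Pombra, "Gaussian feedback capacity," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, pp. 37–43, 1989.
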